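\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\st}[1]{\langle #1\rangle_{\mathrm{st}}}
\newcommand{\Pst}{P_{\mathrm{st}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Lyapunov spectrum of the multichannel disordered Schr\"odinger
equation\\ with arbitrary channel thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a wire with $N$ transverse modes of arbitrary threshold energies,
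coupled by an isotropic Gaussian white noise of orthogonal, unitary or
symplectic symmetry. We prove an integral formula for each Lyapunov exponent.
It holds at every real energy and disorder strength, for any mixture of
propagating and evanescent modes. The formula recently found by Grabsch is the
case of equal thresholds in the unitary class. His relation between the
smallest exponent and the density of states is shown to hold for all
thresholds. In the unitary class with distinct thresholds we also evaluate the
integrals: every exponent is expressed by two Pfaffians built from Halperin's
one-channel solution. At weak disorder and away from the thresholds, these
Pfaffians reduce to Schur $P$-functions of the wave numbers. The proof maps the
wave functions onto a Langevin system in thermal equilibrium.
\end{abstract}

\maketitle

\emph{Introduction.---} In one dimension, Anderson
localization~\cite{Anderson} can be described in closed form. The standard
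example is the Schr\"odinger equation with a white noise potential, whose
density of states and Lyapunov exponent are given by Airy
functions~\cite{Frisch,Halperin,Thouless}. A wire of finite width has $N$
exponents, and the smallest one sets the localization length.

Transverse confinement gives each mode of a wire its own threshold energy. At a
given energy some modes propagate, with unequal velocities, and the others are
evanescent. The approach of Dorokhov, Mello, Pereyra and Kumar
(DMPK)~\cite{Dorokhov,MPK,Beenakker} treats all channels as equivalent and so
leaves this structure out. Inequivalent channels have mostly been studied at
weak disorder~\cite{Derrida,Romer,Xie}. Exact exponents for a non-isotropic
model were obtained in Ref.~\cite{GrabschTexier}, for a chiral wire at zero
energy.

The white noise model has recently been solved in several steps. Fyodorov and
Le Doussal~\cite{FLD} computed the density of states and the sum of the
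exponents in the unitary class. Fyodorov~\cite{Fyodorov} treated the three
Dyson classes by finding the stationary law of the Riccati matrix. His
Appendix~E3 concerns non-degenerate thresholds, and we claim no priority for
these two quantities. The individual exponents cannot be read off the Riccati
matrix. Grabsch~\cite{Grabsch} determined them for equal thresholds in the
unitary class, and singled out anisotropic channels as an open problem. His
derivation works in a rotating basis, where the equations close because the law
of the potential is invariant under rotations. Unequal thresholds destroy this
invariance.

In this Letter we determine all the exponents for arbitrary thresholds, in the
three Dyson classes. The mean of the potential is any Hermitian matrix, while
its covariance stays isotropic. In the unitary class we then carry out all the
integrations. The method is to keep the channel basis fixed and to normalize
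the solutions by their accumulated Gram matrix. The resulting process has no
singularities and has an explicit Gibbs measure, which allows a complete proof.

\emph{Model and main results.---} Let $\F=\mathbb R,\mathbb C,\mathbb H$ for
$\beta=1,2,4$. We write $\Tr$ for the real part of the trace and
$|u|^2=\Tr u^\dagger u$. Let $(e_\alpha)$ be an orthonormal basis of the real
space $\Herm_N$ of Hermitian $N\times N$ matrices over $\F$. We consider
\begin{equation}
  \label{eq:model}
  -\psi''+\big(K+W(x)\big)\psi=E\psi ,\quad
  W=\sqrt{2T}\sum_\alpha e_\alpha B_\alpha' ,
\end{equation}
where $T>0$ and the $B_\alpha$ are independent standard Brownian motions. Thus
$W$ has the weight $\exp[-\frac1{4T}\int\Tr W^2]$, as in
Refs.~\cite{Fyodorov,Grabsch}. The matrix $K\in\Herm_N$ is fixed, and its
eigenvalues $\varepsilon_1\le\dots\le\varepsilon_N$ are the thresholds.

Let $\Phi(x)$ be the transfer matrix acting on $(\psi,p)$, with $p=\psi'$. The
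Lyapunov exponents $\gamma_1\ge\dots\ge\gamma_{2N}$ are the almost sure growth
rates of its singular values over $\F$. For real $E$ the Wronskian is
conserved, so $\gamma_{2N+1-k}=-\gamma_k$. The localization length is defined
as $1/\gamma_N$. The integrated density of states is
$\nu(E)=\lim_{L\to\infty}\langle\mathcal N_L(E)\rangle/L$, where
$\mathcal N_L(E)$ counts the Dirichlet eigenvalues below $E$ on $[0,L]$. For
$\beta=4$, Kramers pairs are counted once.

Set $\Z_0=1$ and, for $1\le k\le N$,
\begin{equation}
  \label{eq:Z}
  \Z_k=\int_{\mathbb R_+^k}\!\dd^kh\; I_K(h)
  \prod_{i<j}\frac{|h_i-h_j|^\beta}{(h_i+h_j)^{\beta/2}}
  \prod_{i=1}^k\varphi_{N-k}(h_i),
\end{equation}
where
\begin{align}
  \varphi_m(h)&=h^{(\beta m-1)/2}\,e^{-\frac1T(\frac{h^3}{12}+Eh)},\\
  I_K(h)&=\int\dd U\,
  \exp\Big[\frac1T\sum_{i=1}^kh_i\,(U^\dagger KU)_{ii}\Big].
\end{align}
Here $\dd U$ is the Haar probability measure on the $N\times N$ unitary
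matrices over $\F$.

\begin{theorem}
\label{th:main}
For $\beta\in\{1,2,4\}$, $K\in\Herm_N$, $T>0$, $E\in\mathbb R$ and
$1\le k\le N$,
\begin{equation}
  \label{eq:main}
  \gamma_k=\frac T2\,\partial_E\ln\frac{\Z_{k-1}}{\Z_k}>0 .
\end{equation}
For $\beta=2$, the same formula holds at the complex energy $E+\I\eta$ once
$\varphi_m(h)$ is multiplied by $e^{-\eta^2/(Th)}$.
\end{theorem}

\begin{theorem}
\label{th:dos}
For $\beta\in\{1,2,4\}$, $K\in\Herm_N$, $T>0$ and $E\in\mathbb R$,
\begin{equation}
  \label{eq:dos}
  \nu=N\sqrt{\frac T\pi}\,\frac{\Z_{N-1}}{\Z_N},
  \qquad
  \gamma_N=\frac T2\,\partial_E\ln\nu .
\end{equation}
\end{theorem}

For $K=0$ we have $I_K=1$. If also $\beta=2$ and the energy is real, these are
the main results of Ref.~\cite{Grabsch}. The second identity
in~\eqref{eq:dos} does not involve $N$, $\beta$ or $K$ explicitly.

Our third result uses the characteristic exponent of a single
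channel~\cite{Halperin,FLD},
\begin{equation}
  \label{eq:Omega}
  \Omega(a)=T^{1/3}\,\frac{\Ai'-\I\Bi'}{\Ai-\I\Bi}\big(-aT^{-2/3}\big).
\end{equation}
Put $\Omega_i=\Omega(E-\varepsilon_i)$. For distinct thresholds, define the
antisymmetric matrix $Q$ by $Q_{ii}=0$ and
\begin{equation}
  Q_{ij}=\frac{|\Omega_i-\Omega_j|^2}{\varepsilon_j-\varepsilon_i}.
\end{equation}
Let $V_k$ be the matrix with columns
$(\varepsilon_i^{\,l}\im\Omega_i)_{1\le i\le N}$, $0\le l<N-k$, and with one
further column of ones when $k$ is odd.

\begin{theorem}
\label{th:pf}
Let $\beta=2$, $\varepsilon_1<\dots<\varepsilon_N$, $T>0$ and $E\in\mathbb R$.
For $1\le k\le N$,
\begin{equation}
  \label{eq:pf}
  \gamma_k=\frac T2\,\partial_E\ln
  \Big|\frac{\mathcal F_{k-1}}{\mathcal F_k}\Big|,
  \quad
  \mathcal F_k=\Pf\begin{pmatrix}Q&V_k\\-V_k^{\mathrm T}&0\end{pmatrix},
\end{equation}
and none of these Pfaffians vanishes.
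\end{theorem}

The Airy equation gives $T\Omega'=\Omega^2+a$. Each $\gamma_k$ is therefore a
rational function of $E$, the thresholds, and the real and imaginary parts of
the $\Omega_i$. For $N=2$, Eq.~\eqref{eq:pf} reads
\begin{equation}
  \gamma_1=\frac{\im(\Omega_1\overline{\Omega}_2)}{\im(\Omega_1-\Omega_2)},
  \qquad
  \gamma_1+\gamma_2=\re\frac{\varepsilon_1-\varepsilon_2}{\Omega_1-\Omega_2}.
\end{equation}
Coinciding thresholds are reached by taking limits, since~\eqref{eq:main} is
continuous in $K$. We now prove the theorems and then study their limits. Four
lemmas are stated where they are needed and proved in the End Matter, which
also treats complex energies.

\emph{Lyapunov exponents from a Langevin equation.---} Fix $k\le N$ and a real
energy, and put $A=E-K$. Let $\psi$ be an $N\times k$ matrix of independent
solutions of~\eqref{eq:model} with zero Wronskian,
$\psi^\dagger p=p^\dagger\psi$. Define
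\begin{equation}
  G(x)=1+\int_0^x\psi^\dagger\psi ,\qquad
  R'=-\tfrac12G^{-1}\psi^\dagger\psi\,R,
\end{equation}
with $R(0)=1$. Then $(R^\dagger GR)'=0$, so $G^{-1}=RR^\dagger$. The Gram
matrix $G$ is the one that appears in the double commutation
method~\cite{GesztesyTeschl}, whose compatibility with scalar white noise was
recently used in Ref.~\cite{ZhangLiu}. Our variables are
\begin{equation}
  u=\psi R,\qquad w=u',\qquad H=u^\dagger u .
\end{equation}
They are finite for all $x\ge0$. We have $R'=-\frac12RH$, and hence
$w=pR-\frac12uH$. If $h_{\min}$ is the smallest eigenvalue of $H$, the relation
$R^\dagger G'R=H$ gives
\begin{equation}
  \label{eq:lndet}
  (\ln\det G)'=\Tr H,\qquad G'\ge h_{\min}\,G ,
\end{equation}
where $\det G$ is the product of the $k$ eigenvalues of $G$.

Differentiating $w$, we find
\begin{equation}
  \label{eq:wprime}
  w'=(W-A)u-\tfrac14uH^2-wH-\tfrac12u(u^\dagger w+w^\dagger u).
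\end{equation}
No It\^o correction arises, because $\psi$ and $R$ are $C^1$. The matrix
\begin{equation}
  J=u^\dagger w-w^\dagger u=R^\dagger(\psi^\dagger p-p^\dagger\psi)R
\end{equation}
vanishes, so Eq.~\eqref{eq:wprime} becomes
\begin{equation}
  \label{eq:Langevin}
  u'=w,\quad
  w'=-Au-\tfrac14uH^2+(W-uw^\dagger-wu^\dagger)u .
\end{equation}
The state space $\mathcal M$ consists of the pairs $(u,w)$ with $J=0$ which
have rank $k$ when stacked into a $2N\times k$ matrix. Every point of
$\mathcal M$ is an admissible starting point. The process never leaves
$\mathcal M$, because $(u,w)$ is obtained from $(\psi,p)R$ by an invertible row
operation.

Equation~\eqref{eq:Langevin} is a Langevin equation for the energy
\begin{equation}
  \label{eq:S}
  S=|w|^2+\Tr u^\dagger Au+\tfrac1{12}\Tr H^3 .
\end{equation}
To see this, introduce on the $(u,w)$ space the vector fields
\begin{equation}
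  X_0=\big(w,\,-Au-\tfrac14uH^2\big),\qquad X_\alpha=(0,\,e_\alpha u).
\end{equation}
The first is the Hamiltonian field of $S/2$, so $X_0S=0$. For the others,
$X_\alpha S=\Tr e_\alpha(uw^\dagger+wu^\dagger)$. The generator
of~\eqref{eq:Langevin} is thus
\begin{equation}
  \label{eq:gen}
  \mathcal L=X_0+\sum_\alpha\big[TX_\alpha^2-(X_\alpha S)X_\alpha\big].
\end{equation}
Friction and noise balance at temperature $T$. The thresholds enter only
through the harmonic term of $S$, which is why they can be arbitrary. For
$k=N$, a related gradient structure was found for the Riccati matrix in
Ref.~\cite{Fyodorov}.

\emph{Stationary distribution and integral formula.---} Equation~\eqref{eq:gen}
points to the Gibbs measure
\begin{equation}
  \label{eq:Gibbs}
  \dd\Pst\propto e^{-S/T}\,\dd\sigma,\qquad
  \dd\sigma=\delta(J)\,\dd u\,\dd w ,
\end{equation}
where $\delta$ is the delta function on anti-Hermitian $k\times k$ matrices.

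\begin{lemma}
\label{lem:inv}
(i) $\mathcal M$ is a manifold and $\sigma$ is a smooth measure on it, for
which $u$ has rank $k$ almost everywhere. (ii) If $e^{-S/T}\sigma$ has finite
mass, then $\Pst$ is invariant for~\eqref{eq:Langevin}.
\end{lemma}

We compute the mass with the singular value decomposition
$u=U\binom{\sqrt h}{0}O^\dagger$, where $h=\Diag(h_1,\dots,h_k)$ contains the
eigenvalues of $H$ in random order. Its Jacobian is~\cite{Forrester}
\begin{equation}
  \label{eq:svd}
  \dd u\propto\prod_{i<j}|h_i-h_j|^\beta
  \prod_ih_i^{\frac\beta2(N-k+1)-1}\,\dd^kh\,\dd U\,\dd O .
\end{equation}
With $\tilde w=U^\dagger wO$, the entries of $O^\dagger JO$ are
$\sqrt{h_i}\,\tilde w_{ij}-\sqrt{h_j}\,\overline{\tilde w_{ji}}$. Under the
weight $e^{-|w|^2/T}$, those with $i\le j$ are independent centered Gaussians.
An entry with $i<j$ has $\beta$ real components of variance $T(h_i+h_j)/2$. A
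diagonal entry has $\beta-1$ components of variance $2Th_i$. Therefore
\begin{equation}
  \label{eq:wint}
  \int\dd w\,\delta(J)\,e^{-|w|^2/T}\propto
  \prod_{i<j}(h_i+h_j)^{-\frac\beta2}\prod_ih_i^{-\frac{\beta-1}2}.
\end{equation}
Moreover $\Tr u^\dagger Au=\sum_ih_i[E-(U^\dagger KU)_{ii}]$. Multiplying these
factors and integrating over $U$ and $O$ gives the integrand of~\eqref{eq:Z},
which is integrable. So the mass is finite, $\Pst$ is invariant, and
\begin{equation}
  \label{eq:meanH}
  \st{\Tr H}=-T\,\partial_E\ln\Z_k .
\end{equation}

We also need the law of $w$ given $u$. The solutions of $J=0$ are $w=Mu$ with
$M\in\Herm_N$. Put $\tilde M=U^\dagger MU$, and $h_j=0$ for $j>k$. Then
\begin{equation}
  \label{eq:M}
  |w|^2=\sum_ih_i\tilde M_{ii}^2+\sum_{i<j}(h_i+h_j)|\tilde M_{ij}|^2 ,
\end{equation}
so the entries $\tilde M_{ij}$ with $i\le j$, $i\le k$ are conditionally
independent Gaussians. The remaining block does not affect $w$, and we give it
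an independent standard Gaussian law. Then $pR=Zu$ with
$Z=M+\frac12uu^\dagger$, and the pair $(u,Z)$ has a density on
$\F^{N\times k}\times\Herm_N$.

\begin{lemma}
\label{lem:growth}
Let $\psi(0)=u$ and $p(0)=Zu$, where $(u,Z)$ is independent of $W$ and has a
density on $\F^{N\times k}\times\Herm_N$. As $L\to\infty$ through the integers,
$L^{-1}\ln\det G(L)\to2(\gamma_1+\dots+\gamma_k)$ in probability. Almost
surely, the smallest eigenvalue of $G(L)$ is at most $e^{2\gamma_kL+o(L)}$.
\end{lemma}

Start the process from $\Pst$. By~\eqref{eq:lndet} and Birkhoff's theorem,
$L^{-1}\ln\det G(L)$ converges almost surely to a variable of mean
$\st{\Tr H}$. By Lemma~\ref{lem:growth} this variable is constant, so no
ergodicity assumption is needed. With~\eqref{eq:meanH},
\begin{equation}
  \label{eq:sum}
  \gamma_1+\dots+\gamma_k=\tfrac12\st{\Tr H}=-\tfrac T2\,\partial_E\ln\Z_k .
\end{equation}
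Likewise, the bound $G(L)\ge\exp\int_0^Lh_{\min}$ gives
$2\gamma_k\ge\st{h_{\min}}>0$. Subtracting consecutive sums~\eqref{eq:sum}
proves Theorem~\ref{th:main} at real energy.

\emph{Localization length and density of states.---} Now take $k=N$, so that
$Z=p\psi^{-1}$ is the Riccati matrix. Levels are counted by its passages
through infinity, in the following form.

\begin{lemma}
\label{lem:phase}
Let $g_\lambda(z)=\lambda z^2/(z^2+\lambda^2)$. Then
$\pi\nu=\lim_{\lambda\to\infty}\st{\Tr g_\lambda(Z)}$.
\end{lemma}

Write $U^\dagger ZU=\Diag(\tilde M_{ii})+\Xi$, where $\Xi$ is the sum of $h/2$
and the off-diagonal part of $\tilde M$. By~\eqref{eq:M}, the conditional mean
of $|\tilde M_{ij}|$ is proportional to $(h_i+h_j)^{-1/2}\le(h_ih_j)^{-1/4}$.
This is integrable against~\eqref{eq:Z}, so $\st{\|\Xi\|}<\infty$. Since
$|g_\lambda'|\le1$, Weyl's inequality gives
\begin{equation}
  \Big|\Tr g_\lambda(Z)-\sum_ig_\lambda(\tilde M_{ii})\Big|\le N\|\Xi\| .
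\end{equation}
The left side tends to zero pointwise as $\lambda\to\infty$. By dominated
convergence and symmetry, $\pi\nu=N\lim\st{g_\lambda(\tilde M_{NN})}$.

By~\eqref{eq:Z} and~\eqref{eq:M}, the pair $(h_N,\tilde M_{NN})$ has a density
of the form $F(h)e^{-hy^2/T}$ at $(h,y)$, with $F$ bounded and continuous on
$[0,\infty)$. At $h_N=0$, the factors coupling $h_N$ to the other variables
become $\prod_{i<N}h_i^{\beta/2}$, which turns $\varphi_0$ into $\varphi_1$.
Hence $F(0)=(\pi T)^{-1/2}\Z_{N-1}/\Z_N$. Substituting $y=\lambda z$ and
$h=Tt/y^2$,
\begin{equation}
  \st{g_\lambda(\tilde M_{NN})}
  =T\!\int_{\mathbb R}\!\frac{\dd z}{1+z^2}\int_0^\infty\!\!\dd t\,e^{-t}
  F\Big(\frac{Tt}{\lambda^2z^2}\Big).
\end{equation}
This tends to $\pi TF(0)$, which proves the first identity in~\eqref{eq:dos}.
The second follows from Theorem~\ref{th:main}.

\emph{Closed form in the unitary class.---} Let $\beta=2$, let the thresholds
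be distinct, and put $m=N-k$. Here $\propto$ hides nonzero factors independent
of $E$ and $h$. The Harish-Chandra--Itzykson--Zuber formula~\cite{HCIZ}, in the
limit where $m$ eigenvalues vanish, reads
\begin{equation}
  I_K(h)\propto
  \frac{\det\big[e^{\varepsilon_ih_j/T}\,\big|\,\varepsilon_i^{\,l}\big]}
  {\prod_{i<j}(h_j-h_i)\prod_jh_j^m},
\end{equation}
with rows $1\le i\le N$ and columns $1\le j\le k$, $0\le l<m$. With
$f_a(h)=h^{-1/2}e^{-(h^3/12+ah)/T}$ and $a_i=E-\varepsilon_i$, we obtain
\begin{equation}
  \label{eq:Zdet}
  \Z_k\propto\int\dd^kh\prod_{i<j}\frac{h_j-h_i}{h_j+h_i}\,
  \det\big[f_{a_i}(h_j)\,\big|\,\varepsilon_i^{\,l}\big].
\end{equation}
Define $\mu_a=\int_0^\infty f_a$ and
\begin{equation}
  C(a,b)=\int_0^\infty\!\!\int_0^\infty\frac{h'-h}{h'+h}\,
  f_a(h)f_b(h')\,\dd h\,\dd h' .
\end{equation}
The product in~\eqref{eq:Zdet} is Schur's Pfaffian, so de Bruijn's
formula~\cite{deBruijn} applies, as it does for $K=0$ in Ref.~\cite{Grabsch}.
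For a set $\mathcal I$ of $k$ rows, it states that the integral of this product
against $\det[f_{a_i}(h_j)]_{i\in\mathcal I}$ is
$k!\,\Pf[C(a_i,a_j)]_{i,j\in\mathcal I}$. For odd $k$ the Pfaffian is bordered
by the column $(\mu_{a_i})$.

Expand the determinant in~\eqref{eq:Zdet} along its first $k$ columns. The
result is a signed sum over $\mathcal I$ of these Pfaffians times the
complementary minors of $[\varepsilon_i^{\,l}]$. This sum is the Laplace
expansion of the Pfaffian of $[C(a_i,a_j)]$ bordered by the columns
$(\varepsilon_i^{\,l})$, and by $(\mu_{a_i})$ if $k$ is odd. The remaining
double integral can be done exactly.

\begin{lemma}
\label{lem:kernel}
For real $a\ne b$, we have $\im\Omega(a)=-\sqrt{\pi T}/\mu_a$ and
\begin{equation}
  \label{eq:kernel}
  \frac{C(a,b)}{\mu_a\mu_b}=\frac{|\Omega(a)-\Omega(b)|^2}{a-b}.
\end{equation}
\end{lemma}

Dividing row and column $i$ by $\mu_{a_i}$, for $1\le i\le N$, gives
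$\Z_k\propto\mathcal F_k\prod_i\mu_{a_i}$. The last product does not depend on
$k$, and $\Z_k>0$. Theorem~\ref{th:pf} now follows from Theorem~\ref{th:main}.

\emph{Asymptotic regimes.---} The power-law factors in~\eqref{eq:Z}, together
with $\dd^kh$, are homogeneous of a degree $d_k$, where $d_0=0$ and
$d_k-d_{k-1}=\frac12[1+\beta(N-k)]$. Rescaling $h\to h/E$ and using dominated
convergence, we get $E\st{\Tr H}\to Td_k$ as $E\to+\infty$. At fixed $K$ and
$T$, we therefore recover the DMPK spacing,
\begin{equation}
  \label{eq:DMPK}
  \gamma_k\underset{E\to+\infty}{\simeq}\frac T{4E}\,[1+\beta(N-k)] .
\end{equation}

The limit $T\to0$ at fixed energy is different, because the velocities remain
unequal. Suppose that $E>\varepsilon_1$ is not a threshold. Let
$\kappa_i=\sqrt{E-\varepsilon_i}$, $1\le i\le n$, be the wave numbers of the
$n$ propagating modes, and let $s_r=\sum_{i\le n}\kappa_i^r$. Let $\mathsf P_m$
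be the Schur $P$-function~\cite{Macdonald} of the partition $(2m-1,\dots,3,1)$
evaluated at $(\kappa_1,\dots,\kappa_n)$. The first ones are $\mathsf P_0=1$,
$\mathsf P_1=s_1$ and $\mathsf P_2=s_1(s_1^3-s_3)/3$.

\begin{corollary}
\label{cor:weak}
For $\beta=2$, distinct thresholds, $E$ as above and $1\le m\le n$,
\begin{equation}
  \label{eq:weak}
  \lim_{T\to0}\frac{\gamma_{N+1-m}}T
  =\frac12\,\partial_E\ln\frac{\mathsf P_m}{\mathsf P_{m-1}} .
\end{equation}
In particular $\gamma_N/T\to s_{-1}/(4s_1)$. This last limit also holds for all
$\beta\in\{1,2,4\}$ and all $K$, provided $E>\varepsilon_N$.
\end{corollary}

The proof is in the End Matter. The evanescent modes drop out
of~\eqref{eq:weak}. Under the same assumptions and for $n\ge2$, it gives
\begin{equation}
  \lim_{T\to0}\frac{\gamma_{N-1}}{\gamma_N}
  =3\,\frac{s_1^3-s_1^2/s_{-1}}{s_1^3-s_3}>3 ,
\end{equation}
because $s_1^2<s_{-1}s_3$ by the Cauchy--Schwarz inequality. The DMPK ratio $3$
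of~\eqref{eq:DMPK} thus fails even for vanishing disorder.

\emph{Discussion and conclusion.---} The white noise wire remains exactly
solvable when its channels are inequivalent. The reason is that a deterministic
matrix only adds a harmonic potential to the Langevin
system~\eqref{eq:Langevin}. One may take for $K$ a transverse lattice
Laplacian, or the mode energies of any cross section truncated to $N$ modes.

One family of anisotropic covariances is covered as well. For a positive mass
matrix $D$, consider $-D^{-1}\partial_x^2+K+D^{-1/2}WD^{-1/2}$. Writing its
solutions at energy $E$ as $D^{1/2}\psi$ gives~\eqref{eq:model} at energy zero,
with $K$ replaced by $D^{1/2}(K-E)D^{1/2}$. A general covariance, such as the
diagonal disorder of the Anderson strip, breaks the balance between friction
and noise in~\eqref{eq:gen} and is not treated here. We also leave open whether
Theorem~\ref{th:pf} has an analogue for $\beta=1,4$.

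\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}\textbf{End Matter}\end{center}

\emph{Invariance of the Gibbs measure (Lemma~\ref{lem:inv}).---} (i) If $(u,w)$
has rank $k$, then $Y=u^\dagger u+w^\dagger w$ is invertible. For an
anti-Hermitian $\Xi$, the variation $(\delta u,\delta w)=\frac12(-w,u)Y^{-1}\Xi$
gives $\delta J=\Xi$. So $J$ is a submersion, $\mathcal M$ is a manifold, and
$\sigma$ is smooth.

The shear $(u,w)\mapsto(u+tw,w)$ preserves $J$ and the Lebesgue measure, hence
$\sigma$. Fix $(u,w)\in\mathcal M$. Suppose that $(u+t_jw)c_j=0$ for real
$t_1\ne t_2$ and nonzero $c_1,c_2\in\F^k$. Then $wc_j\neq0$, and
\begin{equation}
  0=c_1^\dagger Jc_2=(t_2-t_1)(wc_1)^\dagger wc_2 .
\end{equation}
There are at most $N$ orthogonal nonzero vectors in $\F^N$, so $u+tw$ has rank
$k$ for all but at most $N$ values of $t$. Integrating over $t\in[0,1]$ and
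using Fubini's theorem, we get $\sigma(\operatorname{rank}u<k)=0$.

(ii) The fields $X_0$ and $X_\alpha$ have zero divergence in the flat $(u,w)$
space. They annihilate $J$ everywhere, because $u^\dagger Au$, $H^3$ and
$u^\dagger e_\alpha u$ are Hermitian. They are therefore tangent to
$\mathcal M$ and preserve $\sigma$. For $f\in C_c^\infty(\mathcal M)$,
Eq.~\eqref{eq:gen} gives
\begin{equation}
  e^{-S/T}\mathcal Lf=X_0(e^{-S/T}f)
  +T\sum_\alpha X_\alpha(e^{-S/T}X_\alpha f),
\end{equation}
so $\int\mathcal Lf\,\dd\Pst=0$.

We now use Echeverr\'ia's theorem~\cite{EK}. It concerns an operator on a
locally compact separable space which satisfies the positive maximum principle
and whose domain is a dense subalgebra of $C_0$. It states that any probability
measure annihilating the range of the operator is the marginal of a stationary
solution of its martingale problem. These hypotheses hold for $\mathcal L$ on
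$C_c^\infty(\mathcal M)$. The coefficients of~\eqref{eq:Langevin} are smooth
and its solutions stay in $\mathcal M$ for all $x\ge0$, so the martingale
problem has a unique solution. Hence $\Pst$ is invariant.

\emph{Growth of the Gram matrix (Lemma~\ref{lem:growth}).---} The transfer
matrices over successive unit intervals are independent and identically
distributed, and $\sup_{x\le1}\|\Phi(x)^{\pm1}\|$ has finite mean. The
multiplicative ergodic theorem, in Kaimanovich's form~\cite{MET}, then states
that almost surely $(\Phi^\dagger\Phi)^{1/2x}$ tends to a positive matrix
$\Lambda$ with eigenvalues $e^{\gamma_j}$, and that
\begin{equation}
  \label{eq:MET}
  \ln\big\|(\Phi(x)\Lambda^{-x})^{\pm1}\big\|=o(x).
\end{equation}
Let the columns of $\binom{\mathsf a}{\mathsf b}$ be orthonormal eigenvectors
of $\Lambda$ for $\gamma_1,\dots,\gamma_k$. The $N\times k$ blocks
$\mathsf a,\mathsf b$ depend only on $W$. The components of the initial data
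along these eigenvectors form the $k\times k$ matrix
$Y=(\mathsf a+Z\mathsf b)^\dagger u$.

We claim that $Y$ is almost surely invertible. Given $W$, its determinant as a
real linear map is a polynomial in $(u,Z)$, so it suffices to find one point
where it is nonzero. Choose $Z$ to maximize the rank of
$\mathsf c=\mathsf a+Z\mathsf b$. Suppose $\mathsf c\xi=0$ with $\xi\ne0$. Then
$\mathsf b\xi\ne0$, and the range of $\mathsf c$ is a proper subspace of
$\F^N$. Pick $y$ outside this range with $y^\dagger\mathsf b\xi\ne0$. The range
of $\mathsf c+yy^\dagger\mathsf b$ contains $y$, and hence also the range of
$\mathsf c$. So $Z+yy^\dagger$ gives a larger rank, a contradiction. Thus
$\mathsf c$ is injective, and $u=\mathsf c$ makes $Y$ invertible. This proves
the claim.

Let $\Delta(x)=\Diag(e^{\gamma_1x},\dots,e^{\gamma_kx})$. For $c\in\F^k$, let
$y_c$ be the initial data of the solution $\psi Y^{-1}c$. Its first $k$
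components in the eigenbasis of $\Lambda$ are $c$. The others are $O(|c|)$ and
have rates at most $\gamma_k$. Hence
$|\Delta(x)c|\le|\Lambda^xy_c|\le\mathrm{const}\,|\Delta(x)c|$,
and~\eqref{eq:MET} gives, uniformly in $c$,
\begin{equation}
  \label{eq:twosided}
  |\Phi(x)y_c|=e^{o(x)}\,|\Delta(x)c| .
\end{equation}
Let $\chi_L$ be the minimum of $\int_{L-1}^L|\phi|^2$ over vector solutions
$\phi$ with $|\phi|^2+|\phi'|^2=1$ at $L-1$. It is positive, and its law does
not depend on $L$. Since $\gamma_k\ge0$, Eq.~\eqref{eq:twosided} yields
\begin{equation}
  \chi_Le^{-o(L)}\Delta(L)^2\le (Y^{-1})^\dagger G(L)Y^{-1}
  \le e^{o(L)}\Delta(L)^2 .
\end{equation}
As $L^{-1}\ln\chi_L\to0$ in probability, taking determinants proves the first
assertion. The upper bound, applied to the last basis vector, proves the
second.

\emph{Complex energy.---} Let $\beta=2$ and $\eta\ne0$, and keep $A=E-K$. The
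Wronskian now obeys
$(\psi^\dagger p-p^\dagger\psi)'=-2\I\eta\,\psi^\dagger\psi$. We start it at
$-2\I\eta$ times the identity. It then equals $-2\I\eta G$, so $J=-2\I\eta$ for
all $x$. Equation~\eqref{eq:wprime} gains a term $-\I\eta u$, which cancels on
substituting $u^\dagger w=w^\dagger u-2\I\eta$. The process therefore
obeys~\eqref{eq:Langevin} again, on another level set of $J$.

On this set $u$ always has rank $k$, and the proof of Lemma~\ref{lem:inv}
applies with $\delta(J+2\I\eta)$. The Gaussian density in~\eqref{eq:wint} is
now evaluated at $-2\I\eta$, which produces the factor
$\prod_ie^{-\eta^2/(Th_i)}$.

Two points of Lemma~\ref{lem:growth} must be checked again. First, we now have
$p(0)=Zu-\I\eta uH^{-1}$, where $(u,Z)$ has a density. Then $\det Y$ is a
rational function of $(u,Z)$. It is not identically zero, as one sees by
replacing the $u$ found above by $tu$ with $t\to\infty$. Second, we need
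$\gamma_N\ge0$. For $k=N$ the Wronskian gives
$|\psi c|^2+|pc|^2\ge2|\eta||c|^2$, so an $N$-dimensional space of solutions
contains no decaying one. If $\gamma_N$ were negative, the decaying solutions
would form a space of dimension at least $N+1$, which is impossible. The rest
of the proof is unchanged.

\emph{Level counting (Lemma~\ref{lem:phase}).---} For $k=N$, zero Wronskian and
$\lambda>0$, the matrix $\Theta=(p+\I\lambda\psi)(p-\I\lambda\psi)^{-1}$ is
well defined and unitary. Let $\theta(x)$ be a continuous branch of
$\frac12\arg\det\Theta$. For $\beta=4$ we use the complex representation of
size $2N$ and the factor $\frac14$. Matrix oscillation theory gives
\begin{equation}
  \label{eq:osc}
  |\theta(L)-\theta(0)-\pi\mathcal N_L(E)|\le c_N ,
\end{equation}
for every such solution, with $c_N$ depending only on $N$.

To justify this for white noise, put $\mathcal B=\int_0^xW$ and
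$\tilde p=p-\mathcal B\psi$. Then
\begin{equation}
  \psi'=\mathcal B\psi+\tilde p,\qquad
  \tilde p'=-(A+\mathcal B^2)\psi-\mathcal B\tilde p
\end{equation}
is a Hamiltonian system with continuous coefficients, to which three classical
facts apply~\cite{Osc}. For the Dirichlet solution,
$\mathcal N_L=\sum_{0<x<L}\dim\ker\psi(x)$. For any other solution of rank $N$
and zero Wronskian, this sum changes by at most $N$. Finally, $\Theta$ has the
eigenvalue $1$ with multiplicity $\dim\ker\psi$, and its eigenvalues cross $1$
counterclockwise. This gives~\eqref{eq:osc} with $\tilde p$ in place of $p$.
Along the interpolation $p-t\mathcal B\psi$, $0\le t\le1$, the multiplicity of
the eigenvalue $1$ is constant. So $\theta$ changes by at most $N\pi$,
and~\eqref{eq:osc} follows.

The plane spanned by $(\psi,p)$ is a diffusion with smooth coefficients on the
compact manifold of Lagrangian planes, and $\theta$ is locally a smooth
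function of it. Hence $\dd\theta=b_\lambda\,\dd x+\dd(\text{martingale})$, with
$b_\lambda$ a bounded function of the plane. Under $\Pst$ the plane is
stationary, so~\eqref{eq:osc} shows that $\nu$ exists and that
$\pi\nu=\st{b_\lambda}$ for every $\lambda$.

At fixed $x$, $\psi$ is almost surely invertible. There
$\theta=\Tr\operatorname{arccot}(Z/\lambda)$ up to a constant, and
$Z'=-Z^2-A+W$. It\^o's formula gives
\begin{equation}
  b_\lambda=\Tr\big[\lambda(Z^2+\lambda^2)^{-1}(Z^2+A)\big]
  +T\sum_\alpha\partial_{e_\alpha}^2\theta .
\end{equation}
Each second derivative contains two resolvents $(Z+\I\lambda)^{-1}$ and is
bounded by $\lambda^{-2}$. Thus $b_\lambda=\Tr g_\lambda(Z)+O(1/\lambda)$
uniformly in $Z$, which proves the lemma.

\emph{The Airy kernel (Lemma~\ref{lem:kernel}).---} The scaling
$h\to T^{1/3}h$, $a\to T^{2/3}a$ reduces both claims to $T=1$. Then
$\mu_a=\pi^{3/2}(\Ai^2+\Bi^2)(-a)$ and $\Ai\Bi'-\Ai'\Bi=1/\pi$~\cite{DLMF}, so
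\begin{equation}
  \label{eq:Omu}
  \Omega(a)=-\frac{\mu_a'}{2\mu_a}-\I\frac{\sqrt\pi}{\mu_a}.
\end{equation}
Integrating $\partial_h(hf_a)$ over $h>0$ gives
\begin{equation}
  \label{eq:ode}
  \mu_a'''+4a\mu_a'+2\mu_a=0 .
\end{equation}
It follows that $2\mu_a\mu_a''-\mu_a'^2+4a\mu_a^2$ is constant. As
$a\to+\infty$, $\mu_a\simeq\sqrt{\pi/a}$ and its derivatives tend to zero, so
the constant is $4\pi$. Let $\mathcal D=\mu_a\mu_b|\Omega(a)-\Omega(b)|^2$.
Inserting~\eqref{eq:Omu} and eliminating $\mu'^2+4\pi$ with this first
integral,
\begin{equation}
  \mathcal D=\tfrac12(\mu_a''\mu_b+\mu_a\mu_b''-\mu_a'\mu_b')
  +(a+b)\mu_a\mu_b-2\pi .
\end{equation}
By~\eqref{eq:ode},
$(\partial_a+\partial_b)\mathcal D=(a-b)(\mu_a\mu_b'-\mu_a'\mu_b)$.
Differentiating under the integral sign,
$(\partial_a+\partial_b)C=\mu_a\mu_b'-\mu_a'\mu_b$. So $\mathcal D-(a-b)C$ is
unchanged by the shift $(a,b)\to(a+t,b+t)$. As $t\to+\infty$, both $\mathcal D$
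and $|C|\le\mu_a\mu_b$ tend to zero. Hence $\mathcal D=(a-b)C$, which
is~\eqref{eq:kernel}.

\emph{Weak disorder (Corollary~\ref{cor:weak}).---} The function
$\Ai(z)-\I\Bi(z)$ is a multiple of $\Ai(ze^{2\pi\I/3})$, and
$\Ai'(\zeta)/\Ai(\zeta)\simeq-\sqrt\zeta$ uniformly in closed sectors avoiding
the negative axis~\cite{DLMF}. As $T\to0$, we get $\Omega_i\to-\I\kappa_i$ for
$i\le n$ and $\Omega_j\to q_j=\sqrt{\varepsilon_j-E}$ for $j>n$. The
convergence is uniform in a complex neighborhood of $E$, so the derivatives in
$E$ converge too. For $i<j$,
\begin{equation}
  \label{eq:Qlim}
  Q_{ij}\to
  \begin{cases}
    (\kappa_i-\kappa_j)/(\kappa_i+\kappa_j), & j\le n,\\
    1, & i\le n<j,\\
    (q_j-q_i)/(q_j+q_i), & n<i .
  \end{cases}
\end{equation}
After column operations of determinant $\pm1$, the limits of the columns
$(\varepsilon_i^{\,l}\im\Omega_i)$ have entries $\kappa_i^{2l+1}$ for $i\le n$
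and $0$ for $i>n$.

We compare this with Nimmo's formula~\cite{Nimmo}. Take positive
$x_1,\dots,x_N$. Border the matrix $[(x_i-x_j)/(x_i+x_j)]$ by the columns
$(x_i^{2l+1})$, $0\le l<m$, and by a column of ones if $N-m$ is odd. The
formula states that the resulting Pfaffian equals
\begin{equation}
  \pm P_{(2m-1,\dots,3,1)}(x)\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}.
\end{equation}
Choose $x_i=\kappa_i$ for $i\le n$ and $x_j=t/q_j$ for $j>n$, and let $t\to0$.
This reproduces~\eqref{eq:Qlim} and the limiting columns. Variables equal to
zero can be dropped from a $P$-function, so
$\mathcal F_{N-m}\to\pm\mathsf P_m\Pi$, together with the derivative in $E$.
Here $\Pi\ne0$ is the product of the limits~\eqref{eq:Qlim}, which does not
depend on $m$. Also $\mathsf P_m>0$ for $m\le n$, since it is then a nonzero
polynomial with nonnegative coefficients. Theorem~\ref{th:pf}
gives~\eqref{eq:weak}, and $\partial_Es_r=\frac r2s_{r-2}$ gives the explicit
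limits.

Finally, let $\beta$ and $K$ be arbitrary and $E>\varepsilon_N$. After the
rescaling $h\to Th$, the exponential factors in~\eqref{eq:Z} are bounded by
$e^{-(E-\varepsilon_N)\sum_ih_i}$. So $T^{-d_k}\Z_k$ has a positive limit,
locally in $C^1$. Since $d_N-d_{N-1}=\frac12$, Theorem~\ref{th:dos} shows that
$\nu$ converges locally in $C^1$.

To identify its limit, apply~\eqref{eq:osc} with $\lambda=1$ to the stationary
solution and to the Dirichlet solution. For the phase of the latter, this gives
$|\pi\nu L-\langle\theta(L)-\theta(0)\rangle|\le2c_N$. At fixed $L$, the mean
phase increment tends to its value without disorder as $T\to0$, by bounded
convergence of the drift. Letting $L\to\infty$ and using~\eqref{eq:osc} once
more shows that $\nu$ tends to the free value $s_1/\pi$. Theorem~\ref{th:dos}
then gives $\gamma_N/T\to s_{-1}/(4s_1)$.

\end{document}
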